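# Phantom Obstacles in the Local Limit of Non-local Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit obstacle problem with constraint $u\ge k(\Lambda_\varepsilon u)$, where $k$ is Lipschitz and bounded above and the smoothing operator $\Lambda_\varepsilon$ tends to the identity. In one space dimension, weak limits of solutions are known to solve the local problem with constraint $u\ge k(u)$. For a class of quasi-linear operators, we prove this in every dimension for each limit above whose infimum $k$ has no fixed point. We then consider $I-\Delta$ with Neumann resolvent smoothing in dimension $N\ge2$, for $k\in C^{1,1}$ having fixed points, all of them simple. The local limit is then valid for all $L^2$ loads if and only if $k$ has only one fixed point. For a residual set of loads with continuous potential we determine the whole set of limits: below the largest fixed point, the complementarity condition disappears. For a dense set of $L^q$ loads, and for suitable constant loads on a cube, solutions can converge to the solution of an obstacle problem whose obstacle is not a fixed point of $k$.

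## 1. Introduction

Let $\Omega$ be a bounded smooth domain in $\mathbf R^N$, let $X=W^{1,p}(\Omega)$, and let $k$ be a Lipschitz function on $\mathbf R$, bounded above by a constant $k^*$. Let $A$ be an elliptic operator from $X$ into $X^*$, let $f\in X^*$, and let $\Lambda_\varepsilon$ be smoothing operators tending to the identity as $\varepsilon\downarrow0$. Problem $P_\varepsilon(f)$ is to find $u\in X$ and $u^*\in Au$ such that

$$u\ge k(\Lambda_\varepsilon u),\qquad \langle u^*-f,u-w\rangle\le0\quad\text{for all }w\in X\text{ with }w\ge k(\Lambda_\varepsilon u).\tag{1.1}$$

We put $\Lambda_0=I$ and call $P_0(f)$ the *local problem*.

Kano, Kenmochi and Murase [10] solved (1.1) in every dimension when $\Lambda_\varepsilon$ is a Neumann resolvent or a mollifier, and they raised the question of the limit $\varepsilon\downarrow0$. For $N=1$ and the resolvent, they showed that weak limits solve the local problem [10, Proposition 5.1]. Their argument uses uniform convergence, which is not available in $H^1$ for $N\ge2$.

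Stability theorems for quasi-variational inequalities rely on abstract convergence conditions [11], on monotone approximation [2], or on compact obstacle maps [6]. Here the limit map $u\mapsto k(u)$ is not compact, and the approximation is not monotone. For prescribed obstacles, Mosco convergence follows from weak convergence in $W^{1,q}$ with $q>p$ [5], and it has a capacitary characterization [8]; see the survey [13]. Rapidly oscillating obstacles can instead produce the "strange term" of Cioranescu and Murat [7]. In that theory the oscillations belong to the data, whereas the data of (1.1) are fixed.

We ask the following question. *When $N\ge2$, for which $k$ do the weak limits solve the local problem, and what are the limits when they do not?*

The answer is governed by the fixed points of $k$. A limit solves the local problem if $k$ has no fixed point above its infimum (Theorem 2.1). Suppose, on the other hand, that $k(b)=b$ and $k'(b)>1$. A narrow spike rising above $b$ can lift its own obstacle and rest on it. For $N\ge2$ such a spike has small capacity, so a large number of them can carry a finite reaction while vanishing in the weak limit.

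We develop this for $A=I-\Delta$, resolvent smoothing and simple fixed points. We determine the limit set for generic loads with continuous potential (Theorem 2.2). We construct limits resting on *phantom obstacles* for a dense set of $L^q$ loads (Theorem 2.3), and deduce a necessary and sufficient condition for the local limit to be valid (Theorem 4.1). Phantom obstacles also occur for constant loads on a cube (Theorem 5.1).

Our periodic correctors follow the idea of [7]. The spikes are related to those of the plasma problem (see [4]), and semilinear equations with a diverging number of spikes were treated in [12]. The differentiability theory of [9,14] was applied to quasi-variational inequalities in [1]. To our knowledge, the limit of (1.1) for $N\ge2$ has not been determined before.

## 2. Main results

Inequalities between functions hold a.e., and $C$ denotes various constants. We begin with two general conditions.

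**(A)** We have $1<p<\infty$, and $Au$ consists of the functionals

$$w\mapsto\int_\Omega\mathbf a(x,u,\nabla u)\cdot\nabla w\,dx+\int_\Omega\tilde uw\,dx,\qquad\tilde u\in\beta(u)\ \text{a.e.}$$

Here $\mathbf a(x,\eta,\xi)$ is a Carathéodory field, monotone in $\xi$, and $\beta$ is a maximal monotone graph. For some $c_0,c_1>0$,

$$\mathbf a\cdot\xi\ge c_0|\xi|^p-c_1,\qquad|\mathbf a|\le c_1(|\xi|^{p-1}+1),\qquad|\beta(r)|\le c_1(|r|^{p-1}+1).$$

**(Λ)** The operators $\Lambda_\varepsilon$ are linear, order preserving, and uniformly bounded on $L^p(\Omega)$ and on $X$. Moreover $\Lambda_\varepsilon1=1$, and $\Lambda_\varepsilon w\to w$ in $X$ for each $w\in X$.

Under (A), the operator $A$ is bounded and pseudo-monotone [10, Proposition 2.1 and Section 4]. Thus, if $u_n\rightharpoonup u$, $Au_n\ni u_n^*\rightharpoonup u^*$ and $\limsup\langle u_n^*,u_n-u\rangle\le0$, then $u^*\in Au$ and $\langle u_n^*,u_n\rangle\to\langle u^*,u\rangle$. Condition (Λ) holds for the Neumann resolvent when $p=2$, and for the mollification of an extension by reflection.

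We denote by $\mathcal L(f)$ the set of weak limits in $X$ of sequences of solutions $u_n$ of $P_{\varepsilon_n}(f)$ with $\varepsilon_n\downarrow0$.

**Theorem 2.1.** *Assume* (A) *and* (Λ)*, and let $f\in X^*$ and $u\in\mathcal L(f)$. Then $u\ge k(u)$. If $p>N$, or if $k$ has no fixed point larger than $\operatorname{ess\,inf}u$, then $u$ solves $P_0(f)$.*

The remaining results concern the following model.

**(M)** $X=H^1(\Omega)$, $A=I-\Delta$ is the Riesz isomorphism of $X$, and $\Lambda_\varepsilon=(I-\varepsilon^2\Delta)^{-1}$ with the Neumann condition.

**(K)** The derivative $k'$ is Lipschitz, $k$ has a fixed point, and $k'\ne1$ at every fixed point.

Under (M), problem $P_\varepsilon(f)$ is equivalent to

$$z:=u-k(\Lambda_\varepsilon u)\ge0,\qquad\mu:=Au-f\ge0,\qquad\langle\mu,z\rangle=0.\tag{2.1}$$

We call $\mu$ the *reaction*. The last equality holds if $z$ is continuous and vanishes on the support of $\mu$, because $(z-\delta)^+\to z$ in $X$ as $\delta\downarrow0$. The choice $w=k^*$ in (1.1) gives

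$$|u|_X\le C(1+|f|_{X^*}).\tag{2.2}$$

Hence, for solutions, convergence in $L^2$ is equivalent to weak convergence in $X$.

**Definition 2.1.** An interval $J=(a,b)$, with $-\infty\le a<b<\infty$, is *metastable* if it is a component of $\{r;\ k(r)<r\}$ and $k'(b)>1$.

Let $a_*$ be the largest fixed point of $k$. Under (K), the components of $\{k(r)\le r\}$ are $[a_*,\infty)$ and the closures of the metastable intervals. A metastable interval exists if and only if $k$ has more than one fixed point.

Let $S(c,f)$ be the solution of the ordinary obstacle problem for $A$ with load $f$ and constant lower obstacle $c$. Put

$$\mathcal R(f):=\{S(a_*,f)\}\cup\{u\in X;\ Au\ge f\text{ and }u\in\overline J\text{ a.e. for some metastable }J\}.$$

Let $Y$ be the Banach space of those $f\in X^*$ for which $A^{-1}f\in C(\overline\Omega)$, with norm $|A^{-1}f|_X+\max|A^{-1}f|$. It contains $L^q(\Omega)$ continuously for $q>N$, $q\ge2$.

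**Theorem 2.2.** *Assume* (M) *and* (K).

(a) *For every $f\in X^*$ we have $S(a_*,f)\in\mathcal L(f)\subset\mathcal R(f)$.*

(b) *If $N\ge2$, then $\mathcal L(f)=\mathcal R(f)$ for all $f$ in a residual subset of $Y$.*

**Theorem 2.3.** *Assume* (M) *and* (K)*. Let $2\le N<q<\infty$, and let $J=(a,b)$ be metastable. For all $f$ in a dense subset of $L^q(\Omega)$,*

$$S(c,f)\in\mathcal L(f)\quad\text{for every }c\in J\text{ such that }\max S(c,f)<b.$$

In both theorems the load stays fixed as $\varepsilon\downarrow0$. The proofs use two known results.

**Proposition 2.1.** *Let $\mathcal C$ be a closed convex cone of non-negative continuous functions on a compact set, containing $1$. Let $T:\mathcal C\to\mathcal C$ be completely continuous and vanish near $0$. Let $\mathcal D$ be a bounded, relatively open neighbourhood of $0$ in $\mathcal C$. If $m\ne Tm+\lambda$ for all $m\in\partial\mathcal D$ and all constants $\lambda\ge0$, then $T$ has a fixed point in $\mathcal D\setminus\{0\}$.*

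Indeed, the fixed point index is $0$ on $\mathcal D$ and $1$ near the origin [3].

**Proposition 2.2** ([9,14]). *Under* (M)*, let $\Pi$ be the projection of $X$ onto its positive cone $X_+$. Let $z=\Pi y$ and $\mu=A(z-y)$. Then $\Pi$ is directionally differentiable at $y$, and its derivative is the projection onto $\overline{\mathbf R_+(X_+-z)}\cap\ker\mu$.*

We also use a standard decay estimate.

**(E)** Fix $\theta<1$. If $w=\varepsilon^2\Delta w$ and $|w|\le C$ in a ball of radius $\varepsilon^\theta$, then $w$ and each of its derivatives at the centre are $O(\varepsilon^j)$ for every $j$.

## 3. Proof of main theorems

**Proof of Theorem 2.1.** Let $u_n\rightharpoonup u$ be solutions and put $v_n=\Lambda_{\varepsilon_n}u_n$. Both sequences converge to $u$ in $L^p$, so $u\ge k(u)$.

Write $y_n\preceq z_n$ if $y_n\le z_n+e_n$ for some $e_n\ge0$ with $e_n\to0$ in $X$. This relation is transitive and is preserved by $\Lambda_{\varepsilon_n}$. By a diagonal argument, the set of $y\in X$ with $y_n\preceq y$ is closed in $X$, and so is the set with $y\preceq y_n$. We claim that

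$$u\preceq u_n\preceq u.\tag{3.1}$$

If $p>N$, this follows from uniform convergence. Otherwise put $\alpha=\operatorname{ess\,inf}u\ge-\infty$. By hypothesis, $k(s)<s$ for $s>\alpha$.

*(Step 1: truncation.)* Let $t>0$. Take either $\zeta_n=(u_n-y-t)^+$ with $u\le y\in X$, or $\zeta_n=-(u-t-u_n)^+$. Then $\zeta_n\rightharpoonup0$, and the measure of $\Omega_n=\{\zeta_n\ne0\}$ tends to zero. By (A) and Hölder's inequality,

$$\langle u_n^*-f,\zeta_n\rangle\ge c_0\int_{\Omega_n}|\nabla u_n|^pdx-o(1).$$

Thus $\zeta_n\to0$ in $X$ whenever the left side has non-positive upper limit.

For the second choice of $\zeta_n$, the function $w=u_n-\zeta_n\ge u_n$ is admissible in (1.1). Hence $u-t\preceq u_n$, and so $u\preceq u_n$. For the first choice, suppose $k(v_n)\le y+t+e_n$. Then $w=u_n-\zeta_n+e_n$ is admissible. Therefore

$$k(v_n)\preceq y+t\quad\Longrightarrow\quad u_n\preceq y+t.\tag{3.2}$$

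*(Step 2: descent.)* Fix a real $l\ge\alpha$, and put $y=\max\{u,l\}$ and

$$\theta(t)=\sup\{k(s)-r;\ r\ge l,\ \alpha\le s\le r+t\}.$$

Distinguishing $s\le l+t/2$ from $s\ge l+t/2$, we find

$$\theta(t)\le\max\Big\{\frac t2,\ t-\min_{s\ge l+t/2}(s-k(s))\Big\}<t.$$

If $u_n\preceq y+t$, then $u\preceq v_n\preceq y+t$. Since $k$ is Lipschitz, this gives $k(v_n)\preceq y+\theta(t)$. By (3.2), $u_n\preceq y+\max\{\theta(t),t/2\}$.

The set of $t\ge0$ with $u_n\preceq y+t$ is closed. It is non-empty by (3.2), because $k\le k^*$. We have just shown that its minimum cannot be positive. Thus $u_n\preceq\max\{u,l\}$, and letting $l\downarrow\alpha$ proves (3.1).

*(Step 3: passage to the limit.)* By (3.1), $|k(v_n)-k(u)|\le e_n$ with $e_n\to0$ in $X$. Hence

$$\langle u_n^*-f,u_n-w-e_n\rangle\le0\quad\text{for every }w\ge k(u).$$

Take a subsequence with $u_n^*\rightharpoonup u^*$. The choice $w=u$ and pseudo-monotonicity give $u^*\in Au$ and $\langle u_n^*,u_n\rangle\to\langle u^*,u\rangle$. We may then pass to the limit for every $w$. ◇

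From now on we assume (M) and (K).

**Proof of Theorem 2.2 (a).** If $u\in\mathcal L(f)$, then $u\ge k(u)$ and $\mu=Au-f\ge0$. The essential range of $u$ is an interval, so it lies in one component of $\{k(r)\le r\}$. It remains to consider the case $u\ge a_*$.

By Theorem 2.1, $\langle\mu,u-k(u)\rangle=0$. Since $k'(a_*)<1$ and $k\le k^*$, we have $0\le u-a_*\le C(u-k(u))$. Hence $\langle\mu,u-a_*\rangle=0$, that is, $u=S(a_*,f)$.

To see that this limit occurs, put $\tilde k(r)=k(\max\{r,a_*\})$. The map taking $y$ to the solution with obstacle $\tilde k(\Lambda_\varepsilon y)$ is continuous from $L^2$ into a bounded subset of $X$. By Schauder's theorem it has a fixed point $u_\varepsilon$.

Let $v=\Lambda_\varepsilon u_\varepsilon$. We have $u_\varepsilon\ge a_*$ where $v<a_*$, so testing $v-\varepsilon^2\Delta v=u_\varepsilon$ with $(a_*-v)^+$ gives $v\ge a_*$. Thus $u_\varepsilon$ solves $P_\varepsilon(f)$. Each weak limit is at least $a_*$ and therefore equals $S(a_*,f)$. ◇

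Part (b) rests on the following lemma.

**Lemma 3.1.** *Let $N\ge2$, let $J=(a,b)$ be metastable, and let $f\in Y$. Suppose that $u\in X$ takes values in $\overline J$ and $Au\ge f$. For each $\delta>0$ there are $\varepsilon\in(0,\delta)$ and a non-empty open set $\mathcal V\subset Y$, within distance $\delta$ of $f$, with the following property. For every $f'\in\mathcal V$, problem $P_\varepsilon(f')$ has a solution within $L^2$-distance $\delta$ of $u$.*

**Proof.** We may replace $(u,f)$ by any sufficiently close pair in $L^2\times Y$.

*(Step 1: moving the reaction to the level $b$.)* Apply the Neumann heat semigroup to $u$ and $f$, and take a convex combination with a constant pair $(c,c)$, $c\in J$. Then cut off $Au-f$ near $\partial\Omega$, changing $f$ accordingly. We may thus assume that $u$ and $f$ are smooth, $u(\overline\Omega)\subset J$, and $0\le\mu=Au-f\in C_c(\Omega)$.

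Choose finite positive combinations $\mu_n$ of Dirac masses in $\operatorname{supp}\mu$ converging weakly to $\mu$. With the Neumann Green function $G$ of $A$, put

$$w_n=A^{-1}f+\int G(\cdot,y)\,d\mu_n(y).$$

Then $w_n\to u$ uniformly near $\partial\Omega$. The kernels $\min\{G,M\}$ are continuous, and their potentials against $\mu$ increase uniformly to $A^{-1}\mu$. Hence $\liminf\min(w_n-u)\ge0$. Since $\int w_n\to\int u$, we also have $w_n\to u$ in $L^1$. Put

$$u_n=\min\{w_n,b\},\qquad f_n=f+(b-f)1_{\{w_n\ge b\}}.$$

As $N\ge2$, $u_n$ equals $b$ near the poles, and so it is Lipschitz. By Kato's inequality, $Au_n-f_n$ is non-negative and supported in $\{u_n=b\}$. Moreover $(u_n,f_n)\to(u,f)$ in $L^2\times L^q$ for every $q<\infty$.

We may therefore assume that $u$ is Lipschitz, that $a<u\le b$ on $\overline\Omega$, that $u<b$ on $\partial\Omega$, and that $\mu_0=Au-f\ge0$ is supported in $\{u=b\}$.

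*(Step 2: an exact solution.)* Let $\varphi=e^{s\Delta}(b-u)$ with $s$ small, and choose a small regular value $t$ of $\varphi$ with $t>\max|\varphi-(b-u)|$. The compact set $Z=\{\varphi\le t\}\subset\Omega$ has smooth boundary and contains $\{u=b\}$ in its interior. Put

$$v=b-\Psi(\varphi-t),\qquad\Psi(r)=re^{-\tau/r}\ \ (r>0),\qquad\Psi(r)=0\ \ (r\le0).$$

Then $v$ is smooth, satisfies the Neumann condition and $u\le v\le b$, and equals $b$ exactly on $Z$. If $s,t$ and then $\tau$ are small, $v$ is close to $u$ in $X\cap C(\overline\Omega)$. Since $\Psi''/\Psi'\to\infty$ as $r\downarrow0$, we have $\Delta v\le0$ near $Z$. Define

$$u_0=v-\varepsilon^2\Delta v,\qquad\mu=\mu_0+\tau1_Z,\qquad f_0=Au_0-\mu.$$

Then $\Lambda_\varepsilon u_0=v$. For all small $\varepsilon$, the function $z_0=u_0-k(v)$ vanishes on $Z$ and is positive elsewhere. Hence $u_0$ solves $P_\varepsilon(f_0)$, and $(u_0,f_0)$ is close to $(u,f)$.

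*(Step 3: linearization.)* The solutions of $P_\varepsilon(f')$ are the fixed points of the completely continuous map

$$T_{f'}(y)=k(\Lambda_\varepsilon y)+\Pi\big(A^{-1}f'-k(\Lambda_\varepsilon y)\big).$$

The cone of Proposition 2.2 associated with $(z_0,\mu)$ is the subspace $X_Z=\{w\in X;\ w=0\text{ a.e. on }Z\}$. Indeed, an element of the cone is non-negative on $Z$, and it vanishes there because $\mu\ge\tau1_Z$. Conversely, smooth functions vanishing near $Z$ belong to the cone and are dense in $X_Z$. Since $\Pi$ is Lipschitz, it is Hadamard differentiable at the point in question.

The map $y\mapsto k(y)$ on $X$ is Hadamard differentiable at $v$, with derivative $\xi\mapsto k'(v)\xi$. This follows by dominated convergence: $k'$ is Lipschitz, $\nabla v$ is bounded, and $\nabla v=0$ a.e. where $k''(v)$ does not exist.

Since $\Lambda_\varepsilon$ is compact on $X$ and $k'(v)=k'(b)$ on $Z$, the map $T_{f_0}$ is Fréchet differentiable at $u_0$ with derivative

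$$B=k'(b)\,\Pi_Z\Lambda_\varepsilon,$$

where $\Pi_Z$ is the orthogonal projection onto $X_Z^\perp$.

On $X_Z^\perp$, the operator $\Pi_Z\Lambda_\varepsilon$ is compact, self-adjoint and positive. This space contains no non-zero constant, and $(\Lambda_\varepsilon w,w)_X$ is strictly decreasing in $\varepsilon$ for non-constant $w$. By the max-min principle, each eigenvalue is strictly decreasing in $\varepsilon$. Thus $I-B$ is invertible except for countably many $\varepsilon$. Fix a small $\varepsilon$ outside that set.

The completely continuous map

$$w\mapsto(I-B)^{-1}\big(T_{f'}(u_0+w)-u_0-Bw\big)$$

has values of norm at most $o(|w|_X)+C|f'-f_0|_{X^*}$. It therefore maps a small ball into itself for all $f'$ near $f_0$. Schauder's theorem gives a fixed point $w$, and $u_0+w$ solves $P_\varepsilon(f')$. ◇

**Proof of Theorem 2.2 (b).** Let $\{O_i\}$ be a countable base of $L^2(\Omega)$. Let $\mathcal G_{ij}$ be the interior in $Y$ of the set of loads $f$ such that $P_\varepsilon(f)$ has a solution in $O_i$ for some $\varepsilon\in(0,1/j)$. Each boundary $\partial\mathcal G_{ij}$ is nowhere dense.

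Suppose that $f$ lies in none of these boundaries, and let $u\in\mathcal R(f)\setminus\{S(a_*,f)\}$. If $u\in O_i$, Lemma 3.1 gives $f\in\overline{\mathcal G_{ij}}$, hence $f\in\mathcal G_{ij}$, for every $j$. Therefore $u\in\mathcal L(f)$. ◇

The perturbations in Lemma 3.1 are not small in $L^q$, so Theorem 2.3 needs a different construction. Fix $J=(a,b)$ and $q$ as in that theorem. Let $B_r$ be the ball of radius $r$ about the origin, and let $E$ be the fundamental solution of $-\Delta$. We identify radial functions with their profiles.

**Lemma 3.2.** *For $c\in J$ there is $R$ with the following property. For all small $\varepsilon$ there are uniformly bounded radial functions $V\in C^2(\overline{B_1})$ and $U=V-\varepsilon^2\Delta V\in H^1(B_1)$ such that:*

(a) *$U\ge k(V)$, the set $Z=\{U=k(V)\}$ lies in $B_{R\varepsilon}$, and $U>b$ on $Z$;*

(b) *$-\Delta U$ is non-negative and supported in $Z$;*

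(c) *$U=c+\sigma(E(x)-E(1))$ for $|x|\ge R\varepsilon$, where $\varepsilon^{N-1}\le\sigma\to0$.*

**Proof.** Put $g(r)=k(r)-r$. On $[c,\infty)$ we have $g^+\le M:=k^*-b$, and $g^+=0$ on $[c,b]$.

Let $\mathcal C$ be the cone of non-negative radial continuous functions on $\overline{B_1}$. For $m\in\mathcal C$, let $V_m$ solve $-\varepsilon^2\Delta V_m=m$ with boundary value $c$. Let $Tm\in H_0^1(B_1)$ solve the obstacle problem for $I-\varepsilon^2\Delta$ with zero load and obstacle $g^+(V_m)$. This solution depends non-expansively on the obstacle in the maximum norm. Hence $T$ is completely continuous on $\mathcal C$. Also $0\le Tm\le M$, and $T$ vanishes near $0$.

Choose $\omega,\delta>0$ with $g(r)\ge\omega(r-b)$ on $[b,b+\delta]$. Choose $l$ so that a ball of diameter $l$ has first Dirichlet eigenvalue less than $\omega$.

Suppose that $m=Tm+\lambda$ with $\lambda\ge0$, and that $V=V_m$ satisfies $V(R\varepsilon)=b$, where $2l<R<1/(2\varepsilon)$. By the strong maximum principle $m>0$ in $B_1$, so $V$ is strictly decreasing. We must have $V((R-l)\varepsilon)>b+\delta$. Otherwise $V-b$ would be a positive supersolution of $-\varepsilon^2\Delta-\omega$ in an annulus of width $l\varepsilon$, which the choice of $l$ excludes.

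Hence $|V'|\ge\delta/(l\varepsilon)$ at some radius in $(R\varepsilon/2,R\varepsilon)$. Since $r^{N-1}|V'|$ is non-decreasing,

$$b-c\ge V(R\varepsilon)-V(2R\varepsilon)\ge4^{1-N}\delta R/l.$$

Fix $R$ so large that this is false. If $m=Tm+\lambda$ and $V_m(R\varepsilon)\le b$, then $\lambda\le C\varepsilon^2$. Proposition 2.1 therefore applies to

$$\mathcal D=\{m\in\mathcal C;\ V_m(R\varepsilon)<b,\ \max m<M+1\}$$

and gives a non-zero fixed point $m$.

Put $V=V_m$, so that $U=V+m$. Then $V(0)>b$, and $c\le V\le b+MR^2$ because $|V'(r)|\le Mr\varepsilon^{-2}$. Since $m>0$ in $B_1$, the contact set of $m$ in $B_1$ is $\{m=g(V)\}=Z$, and it lies in $\{V>b\}$. Also $-\varepsilon^2\Delta U=m-\varepsilon^2\Delta m$. This proves (a), (b) and the formula in (c). The boundedness of $U(R\varepsilon)$ gives $\sigma\to0$.

Finally, $m'(1)\le0$ yields $r^{N-1}|V'(r)|\le|U'(1)|\le C\sigma$. If $\sigma<\varepsilon^{N-1}$, we use the first bound on $V'$ for $r<\varepsilon^{1+1/N}$ and this one for larger $r$. We obtain

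$$b-c\le C\varepsilon^{2/N}|\log\varepsilon|,$$

which is false for small $\varepsilon$. ◇

For $f\in L^q$, call a solution $u\in C(\overline\Omega)$ of $P_\varepsilon(f)$ *regular* if its contact set $Z=\{u=k(\Lambda_\varepsilon u)\}$ lies in $\Omega$ and supports the reaction, and $f\ge b$ in a neighbourhood of $Z$.

**Lemma 3.3.** *Let $u\in W^{2,q}(\Omega)$ satisfy the Neumann condition and $u(\overline\Omega)\subset J$. Suppose that $u=c$ near finitely many disjoint closed cubes $Q_i\subset\Omega$, with sides parallel to the axes. Put $f=Au-\sum\gamma_i1_{Q_i}$, where $\gamma_i>0$. Then there are $f_\varepsilon\to f$ in $L^q$ and regular solutions $u_\varepsilon$ of $P_\varepsilon(f_\varepsilon)$ with $u_\varepsilon\to u$ in $L^2$. Outside the cubes, $u_\varepsilon$ and $\Lambda_\varepsilon u_\varepsilon$ converge to $u$ uniformly.*

**Proof.** The modifications are local, so we describe them for one cube $Q$ with density $\gamma$. Take $U,V,\sigma$ from Lemma 3.2, and put

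$$h=(\sigma/\gamma)^{1/N},\qquad\rho=h^{1+1/N}.$$

Then $h\to0$ and $\rho\ge C^{-1}\varepsilon^{1-1/N^2}$. By scaling, there is a constant $d$ such that

$$U(x)=c+d+\gamma h^2E(x/h)\qquad(|x|\ge R\varepsilon).$$

Here $d=-\sigma E(1)$ if $N\ge3$, and $d=-\sigma(\log h)/2\pi$ if $N=2$. In both cases $d\to0$.

Let $\Theta$ be the even $\mathbf Z^N$-periodic solution of $-\Delta\Theta=\sum_j\delta_j-1$, normalized so that the smooth function $\Theta-E$ is $O(|y|^2)$ near $0$. Let $x_j$ be the points of $h\mathbf Z^N$ with $x_j+[-h,h]^N\subset Q$.

Choose a cut-off $\eta$ equal to $1$ on the union of the cells $x_j+[-h/2,h/2]^N$, supported within distance $h/4$ of it, and with $|\nabla^n\eta|\le C_nh^{-n}$. Fix $\zeta\in C_c^\infty(B_2)$ equal to $1$ on $B_1$. Set

$$W=\gamma h^2\eta\,\Theta(x/h)+\sum_j\zeta\Big(\frac{x-x_j}\rho\Big)\Big[V(x-x_j)-c-d-\gamma h^2\Theta(x/h)\Big].$$

On $B_\rho(x_j)$ we have $W=V(\cdot-x_j)-c-d$. For $\rho\le|x-x_j|\le2\rho$, the bracket equals

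$$-(U-V)(x-x_j)-\gamma h^2(\Theta-E)\big((x-x_j)/h\big).$$

Its derivatives of order $n\le4$ are $O(\rho^{2-n})$, by (E) applied to $U-V$. Also $|\Theta(y)|\le C|y|^{-N}$ in the unit cell. Consequently, outside the balls $B_\rho(x_j)$,

$$|W|\le Ch,\qquad|\Delta W|\le C,\qquad|\Delta^2W|\le C\rho^{-2}.\tag{3.3}$$

Moreover $\Delta W=\gamma$ in $Q$ outside a set of measure $O(h)$.

Let $\chi$ be a cut-off equal to $1$ near $Q$ and supported in the interior of $\{u=c\}$, away from the other cubes and their cut-offs. By (E), $\phi=\chi(c+d-\Lambda_\varepsilon u)\to0$ in $C^4$. Define

$$v_\varepsilon=\Lambda_\varepsilon u+\phi+W,\qquad u_\varepsilon=u+(I-\varepsilon^2\Delta)(\phi+W),\qquad f_\varepsilon=Au_\varepsilon-\sum_j(-\Delta U)(\cdot-x_j).$$

Then $v_\varepsilon=\Lambda_\varepsilon u_\varepsilon$. On each $B_\rho(x_j)$, the triple $(v_\varepsilon,u_\varepsilon,f_\varepsilon)$ is the translate of $(V,U,U)$.

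Outside these balls, $u_\varepsilon$ and $v_\varepsilon$ converge uniformly to $u$, so $u_\varepsilon>k(v_\varepsilon)$ there. Thus $u_\varepsilon$ is a regular solution. Outside the balls we also have

$$f_\varepsilon-f=\gamma1_Q+W-(1+\varepsilon^2)\Delta W+\varepsilon^2\Delta^2W+o(1).$$

By (3.3), $f_\varepsilon-f$ and $u_\varepsilon-u$ are uniformly bounded and tend to zero in measure. The lemma follows. ◇

The load in Lemma 3.3 depends on $\varepsilon$. To remove this dependence, we add a new scale without disturbing the solutions already constructed.

**Lemma 3.4.** *Let $f\in L^q$, and let $u_i$ be regular solutions of $P_{\varepsilon_i}(f)$ for $1\le i\le n$, where $n\ge0$. Suppose that $c\in J$ and $\max S(c,f)<b$. For each $\tau>0$ there are $f'\in L^q$, $\varepsilon_{n+1}\in(0,\tau)$ and regular solutions $u_i'$ of $P_{\varepsilon_i}(f')$, $1\le i\le n+1$, such that*

$$|f'-f|_{L^q}<\tau,\qquad|u'_{n+1}-S(c,f)|_{L^2}<\tau,$$

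*and $u_i'$ has the same reaction as $u_i$ for $i\le n$.*

**Proof.** Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on a neighbourhood $O$ of the old contact sets, and such that $f\ge b$ on $D=\operatorname{supp}\chi$.

*(Step 1: a new solution.)* By the regularity theory for obstacle problems, $u=S(c,f)\in W^{2,q}$, and its reaction is $\mu=(c-f)1_{\{u=c\}}\ge0$. In particular $\mu=0$ on $D$. Choose a compact set $F\subset\{u=c\}\cap(\Omega\setminus D)$ for which $|\mu-\mu1_F|_{L^q}$ is small.

On $F$, both $u-c$ and $\nabla u$ vanish, and $\nabla^2u=0$ a.e. Let $F_r$ be the $r$-neighbourhood of $F$. Let $\eta_r$ be a standard cut-off with values in $[0,1]$, equal to $1$ on $F_r$ and supported in $F_{2r}$. Morrey's inequality on balls centred in $F$ gives

$$|\eta_r(u-c)|_{W^{2,q}}\le C|\nabla^2u|_{L^q(F_{3r})}\to0\qquad(r\downarrow0).$$

Approximate $\mu1_F$ in $L^q$ by $\sum\gamma_i1_{Q_i}$, with disjoint closed cubes in $F_r\setminus D$, and apply Lemma 3.3 to $u-\eta_r(u-c)$. A diagonal choice yields a sequence $\varepsilon\downarrow0$, functions $\psi_\varepsilon\to0$ in $L^q$, and regular solutions $u_\varepsilon$ of $P_\varepsilon(f+\psi_\varepsilon)$. They satisfy $u_\varepsilon\to u$ in $L^2$, and $u_\varepsilon,\Lambda_\varepsilon u_\varepsilon\to u$ uniformly on $D$.

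*(Step 2: a common load.)* Write $\varepsilon_{n+1}=\varepsilon$ and $\psi=\psi_\varepsilon$, and put

$$y=\chi\,\Lambda_{\varepsilon_1}\cdots\Lambda_{\varepsilon_{n+1}}A^{-1}\psi,\qquad z=\prod_{i=1}^{n+1}(I-\varepsilon_i^2\Delta)\,y.$$

The resolvents commute, and $|\Lambda_\varepsilon\psi|_{L^q}+\varepsilon^2|\Lambda_\varepsilon\psi|_{W^{2,q}}\le C|\psi|_{L^q}$. Elliptic regularity therefore gives

$$|y|_{W^{2n+2,q}}+\varepsilon^2|y|_{W^{2n+4,q}}\le C|\psi|_{L^q},\qquad\text{hence}\qquad|z|_{W^{2,q}}\le C|\psi|_{L^q},$$

with $C$ independent of $\varepsilon$.

Since $\Lambda_{\varepsilon_i}z=\prod_{j\ne i}(I-\varepsilon_j^2\Delta)y$, both $z$ and $\Lambda_{\varepsilon_i}z$ vanish outside $D$. On $O$ they equal $A^{-1}\psi$ and $\Lambda_{\varepsilon_i}A^{-1}\psi$, respectively. Define

$$f'=f+\psi-Az,\qquad u_i'=u_i+A^{-1}\psi-z\quad(i\le n),\qquad u'_{n+1}=u_\varepsilon-z.$$

All the reactions are unchanged. For $i\le n$, the solution, its smoothing and the load are unchanged on $O$. For $i=n+1$, they are unchanged outside $D$.

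The changes in the solutions and their smoothings tend to zero uniformly. They take place on $\overline\Omega\setminus O$ and on $D$, respectively, where the constraint holds with a gap bounded below independently of $\varepsilon$. Thus all the $u_i'$ are regular solutions for small $\varepsilon$. ◇

**Proof of Theorem 2.3.** Fix $f_0\in L^q$, $\tau>0$ and a dense sequence $\{c_n\}$ in $J$. At stage $n$, if $\max S(c_n,f_{n-1})<b$, apply Lemma 3.4 with level $c_n$ and tolerance $2^{-n}\tau$ to all the solutions constructed so far. Call the new load $f_n$ and the new parameter $\varepsilon_n$. Otherwise put $f_n=f_{n-1}$.

The loads converge to some $f$ with $|f-f_0|_{L^q}\le\tau$. A solution created at stage $n$ keeps its reaction $\mu_n$ at all later stages, so it converges in $X$ to $u_n=A^{-1}(f+\mu_n)$. By (2.1), $u_n$ solves $P_{\varepsilon_n}(f)$. Moreover

$$|u_n-S(c_n,f_{n-1})|_{L^2}\le C2^{-n}.$$

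The comparison principle gives

$$\max|S(c,f)-S(c',f')|\le|c-c'|+C|f-f'|_{L^q}.\tag{3.4}$$

Let $c\in J$ satisfy $\max S(c,f)<b$, and take a subsequence $c_n\to c$. By (3.4), a solution is created at all its sufficiently late stages, and $u_n\to S(c,f)$ in $L^2$. ◇

## 4. Application to the validity of the local limit

The preceding theorems show exactly when, under (M) and (K), the one-dimensional result of [10] extends to higher dimensions.

**Theorem 4.1.** *Assume* (M) *and* (K)*, and let $\Omega$ be any bounded smooth domain. The following are equivalent.*

(i) *For every $f\in L^2(\Omega)$, every element of $\mathcal L(f)$ solves $P_0(f)$.*

(ii) *Either $N=1$, or $k$ has exactly one fixed point.*

**Proof.** If $k$ has only one fixed point, then $u\ge k(u)$ means $u\ge a_*$. Thus (ii) implies (i) by Theorem 2.1.

If (ii) fails, choose constants $f_0<c$ in a metastable interval $J$. Then $S(c,f_0)\equiv c$. Take $f$ in the dense set of Theorem 2.3, close to $f_0$ in $L^q$. By (3.4), $u=S(c,f)$ is uniformly close to $c$. Hence $u\in\mathcal L(f)$, $\min(u-k(u))>0$ and $\int_\Omega(u-f)\,dx>0$. For small $\delta>0$, the test function $w=u-\delta$ violates (1.1) with $\varepsilon=0$. ◇

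**Application 4.1.** (An order-preserving obstacle map) Let $N\ge2$ and $k(r)=2\tanh r$. The fixed points are $0$ and $\pm r_0$, and $J=(-r_0,0)$ is metastable. The local limit thus fails even for a smooth, bounded, increasing $k$.

Let $f$ belong to the residual set of Theorem 2.2 and be close in $Y$ to a constant in $J$. Then $A^{-1}(f+\mu)\in\mathcal L(f)$ for *every* sufficiently small $\mu\ge0$ in $L^\infty(\Omega)$. These limits never touch their obstacles, and among them only $A^{-1}f$ solves the local problem.

## 5. Application to problems with constant data

The loads of Theorem 2.3 come from an infinite construction. We now show that phantom obstacles do not require irregular loads. In this section $\Omega$ is a cube; (M), (2.1) and (2.2) keep their meaning.

**Theorem 5.1.** *Assume* (M) *and* (K) *on $\Omega=(0,1)^N$, $N\ge2$. Let $J=(a,b)$ be metastable, let $c\in J$, and let $f<c$ be a constant. For all small $\varepsilon$ there is a solution $u_\varepsilon$ of $P_\varepsilon(f)$ such that $u_\varepsilon\rightharpoonup c$ in $H^1(\Omega)$. The limit $c=S(c,f)$ does not solve $P_0(f)$.*

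**Proof.** The last assertion follows from $c>k(c)$ and $c>f$. After translating the values of $u$ and $k$, we may assume $f=0$, so that $0<c<b$. Choose $h=h(\varepsilon)$ with

$$1/h\in\mathbf N,\qquad h^2|\log\varepsilon|\to2\pi(b/c-1).$$

We seek $v=\Lambda_\varepsilon u$ as a function of $y=(x_1,x_2)/\varepsilon$, even in each variable, on the torus $\mathbf T=\mathbf R^2/\ell\mathbf Z^2$ with $\ell=h/\varepsilon$. By reflection, a solution of this form gives a solution on $\Omega$. We identify $\mathbf T$ with the centred square and write $Q_r=[-r,r]^2$. Derivatives now refer to $y$.

Put $m=(\varepsilon^2-\Delta)v$ and $g_\varepsilon(r)=k(r)-(1-\varepsilon^2)r$. Then $u=(1-\varepsilon^2)v+m$, and the problem becomes

$$m\ge g_\varepsilon(v),\qquad(I-\Delta)m\ge0,\qquad(I-\Delta)m\text{ is supported in }\{m=g_\varepsilon(v)\}.\tag{5.1}$$

There are $\delta,\omega>0$ with the following property. For small $\varepsilon$, the function $g_\varepsilon$ has a zero $b_\varepsilon\to b$, is negative on $[c-\delta,b_\varepsilon)$, and has slope at least $\omega$ on $[b_\varepsilon,b+\delta]$. Let $\tilde g$ be the continuous function that vanishes below $b_\varepsilon$, equals $g_\varepsilon$ on $[b_\varepsilon,b+\delta]$, and has slope $\omega$ beyond.

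*(Step 1: kernels.)* The kernel of $(s^2-\Delta)^{-1}$ on $\mathbf T$ is

$$G_s(y)=\frac1{2\pi}\sum_{j\in\mathbf Z^2}K_0(s|y+\ell j|),$$

where $K_0$ is the modified Bessel function. For $s=\varepsilon$, the terms with $j\ne0$ form a Riemann sum. It equals $h^{-2}(1+o(1))$ uniformly on the cell, and its gradient is $O(\varepsilon h^{-2})$. Hence there are constants $\Gamma=\Gamma(\varepsilon)$ such that

$$G_\varepsilon(y)=\Gamma-\frac1{2\pi}\log|y|+o(1),\qquad h^2\Gamma\to\frac bc,\qquad h^2\min G_\varepsilon\ge1-o(1),\tag{5.2}$$

where the first relation is uniform on bounded sets. It follows that

$$H:=G_\varepsilon*G_1=\frac{G_\varepsilon-G_1}{1-\varepsilon^2}=\Gamma+O(1)\quad\text{on bounded sets}.\tag{5.3}$$

*(Step 2: a truncated problem.)* Let $\mathcal C$ be the cone of non-negative continuous functions on $\mathbf T$ that are even and non-increasing in each $|y_i|$. Fix $R$, to be chosen in Step 3, and a smooth $\zeta\in\mathcal C$ equal to $1$ on $Q_R$ and supported in $Q_{2R}$.

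For $m\in\mathcal C$, put $v_m=G_\varepsilon*m$. Let $Tm$ solve the obstacle problem for $I-\Delta$ with zero load and obstacle $\zeta\tilde g(v_m)$.

Both solution operators preserve $\mathcal C$. To see this, let $y\mapsto y'$ be the reflection in $\{y_1=t\}$, where $0<t<\ell/2$. A function $\psi\in\mathcal C$ satisfies $\psi(y)\ge\psi(y')$ on the strip $\Sigma_t=\{t-\ell/2<y_1<t\}$. A solution and its reflection agree on $\partial\Sigma_t$, so the comparison principle transfers this inequality from the load or obstacle to the solution. The variable $y_2$ is treated in the same way. In particular, $G_\varepsilon$ is non-increasing in each $|y_i|$.

The map $T$ is completely continuous and vanishes near $0$. The measure $\nu=(I-\Delta)Tm\ge0$ is supported in $Q_{2R}$, and its mass is $\sigma=\int_{\mathbf T}Tm$.

Suppose that $m=Tm+\lambda$ with $\lambda\ge0$. Then $v_m=H*\nu+\lambda\varepsilon^{-2}$. By (5.3), for small $\varepsilon$ we have $v_m\ge v_m(0)/4$ on $Q_R$ and $v_m(0)\ge\sigma\Gamma/2$. If $v_m(0)=16b$, it follows that $Tm\ge\omega b$ on $Q_R$, and so

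$$16b\ge2R^2\omega b\,\Gamma.$$

This is false for small $\varepsilon$. Also, $v_m(0)\le16b$ bounds both $\lambda$ and $Tm$. Proposition 2.1, with $\mathcal D=\{v_m(0)<16b,\ \max m<M\}$ and $M$ large, therefore gives a fixed point $m\ne0$. For $v=v_m$ we have $m>0$, $\sigma>0$ and $v(0)>b_\varepsilon$.

*(Step 3: the cut-off is inactive.)* Take $R$ so large that $\frac1{2\pi}\int_{|y|>R}K_0(|y|)\,dy\le\frac1{10}$. Since $m=G_1*\nu$, at most one tenth of its mass lies outside $Q_{3R}$.

Suppose that $v(R,0)\ge b_\varepsilon$. Reflect in $\{y_1=3R/4\}$, and put $z=(R/2,0)$, so that $z'=(R,0)$. Then

$$v(z)-v(z')=\int_{\Sigma_{3R/4}}\big(G_\varepsilon(z-y)-G_\varepsilon(z'-y)\big)\big(m(y)-m(y')\big)\,dy,$$

and both factors are non-negative. On $D=[-3R,0]\times[-3R,3R]$, the first factor exceeds a positive absolute constant for small $\varepsilon$, by (5.2). For the second factor, evenness and monotonicity give

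$$\int_D\big(m(y)-m(y')\big)\,dy\ge\frac14\int_{Q_{3R}}m\,dy-\int_{\mathbf T\setminus Q_{3R}}m\,dy\ge\frac\sigma8.$$

Thus $v(z)\ge b_\varepsilon+c_2\sigma$ for an absolute constant $c_2>0$. Consequently $m\ge\omega c_2\sigma$ on the segment $[-R/2,R/2]\times\{0\}$.

On the other hand, the integral of $G_1$ along any horizontal circle of $\mathbf T$ is at most $\frac12\coth(\ell/2)\le1$. Hence

$$R\omega c_2\sigma\le\int m(y_1,0)\,dy_1\le\sigma.$$

We choose $R>1/(\omega c_2)$ and obtain a contradiction. So $v(R,0)<b_\varepsilon$, and likewise $v(0,R)<b_\varepsilon$. By monotonicity $v<b_\varepsilon$ outside $Q_R$, and therefore $\zeta\tilde g(v)=\tilde g(v)$.

*(Step 4: the limit.)* By (5.3), $v=\sigma(\Gamma+O(1))$ on $Q_R$. Since $v(R,0)<b_\varepsilon<v(0)$, we obtain $\sigma\Gamma\to b$ and $\max v\to b$. Then (5.2) gives

$$\frac1{\ell^2}\int_{\mathbf T}v\,dy=\frac\sigma{h^2}\to c,\qquad\min v\ge\sigma\min G_\varepsilon\ge c-o(1).$$

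For small $\varepsilon$, the range of $v$ thus lies in $[c-\delta,b+\delta]$, where $\tilde g=g_\varepsilon^+$. As $m>0$, (5.1) holds.

The last display also shows that $v\to c$ in $L^1(\Omega)$. The mean of $m$ is $\varepsilon^2\sigma/h^2\to0$. Hence $u_\varepsilon\to c$ in $L^1(\Omega)$, and weakly in $H^1(\Omega)$ by (2.2). ◇

We have not determined $\mathcal L(f)$ for each individual load. In particular, we do not know whether the conclusion of Theorem 2.3 holds for every smooth $f$ on every smooth domain.

## References

1. A. Alphonse, M. Hintermüller and C. N. Rautenberg, Directional differentiability for elliptic quasi-variational inequalities of obstacle type, arXiv:1802.03564.
2. A. Alphonse, M. Hintermüller and C. N. Rautenberg, Stability of the solution set of quasi-variational inequalities and optimal control, arXiv:1904.06231.
3. H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, SIAM Rev., 18 (1976), 620–709.
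4. D. Bartolucci, A. Jevnikar, J. Wei and R. Wu, Classification of singular limits for free boundary and singularly perturbed elliptic problems: the Dancer–Yan spikes revisited, arXiv:2507.20725.
5. L. Boccardo and F. Murat, Nouveaux résultats de convergence dans des problèmes unilatéraux, in Collège de France Seminar, Vol. II, Pitman, 1982.
6. P. M. Campos and J. F. Rodrigues, Unilateral problems for quasilinear operators with fractional Riesz gradients, arXiv:2311.18428.
7. D. Cioranescu and F. Murat, Un terme étrange venu d'ailleurs, I and II, in Collège de France Seminar, Vols. II and III, Pitman, 1982.
8. G. Dal Maso, Some necessary and sufficient conditions for the convergence of sequences of unilateral convex sets, J. Funct. Anal., 62 (1985), 119–159.
9. A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan, 29 (1977), 615–631.
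10. R. Kano, N. Kenmochi and Y. Murase, Existence theorems for elliptic quasi-variational inequalities in Banach spaces, in Recent Advances in Nonlinear Analysis, World Scientific, 2008.
11. M. B. Lignola and J. Morgan, Convergence of solutions of quasi-variational inequalities and applications, Topol. Methods Nonlinear Anal., 10 (1997), 375–385.
12. F.-H. Lin, W.-M. Ni and J. Wei, On the number of interior peak solutions for a singularly perturbed Neumann problem, Comm. Pure Appl. Math., 60 (2007), 252–281.
13. J.-L. Menaldi and C. N. Rautenberg, On some quasi-variational inequalities and other problems with moving sets, arXiv:2106.13665.
14. F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal., 22 (1976), 130–185.
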